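\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\e}{\mathbf{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The number of Gaussian components in a skewed cluster}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skewed kernels are used in Bayesian nonparametric mixtures because Gaussian kernels tend to split a skewed sub-population into several clusters. We determine the size of this effect. A mixture of Gaussians with arbitrary means and variances needs order $\log(1/\epsilon)$ components to approximate a skew-normal density within $\epsilon$. For large shape parameter we obtain the exact asymptotic number. In particular, the best $m$-component approximation of a half-normal density has error $\exp\{-(2.0995\ldots+o(1))\sqrt m\}$. We then consider $n$ observations from a generic finite mixture of $k$ skew-normals and Dirichlet process mixtures with a gamma prior on the precision. With Gaussian kernels the posterior number of clusters grows at least like $\log n$, and exactly at this order if the variances are bounded below. With skew-normal kernels it stays bounded and the $k$ largest clusters recover the true sub-populations, although the model is not identifiable.
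\end{abstract}

\noindent\textbf{Keywords:} Dirichlet process; heat equation; kernel misspecification; number of clusters; skew-normal distribution

\section{Introduction}

A Gaussian mixture describes a density on the real line as
\begin{equation}\label{eq:g}
g(y)=\sum_{j=1}^m w_j\,\phi_{v_j}(y-\mu_j),\qquad w_j>0,
\end{equation}
where $\phi_v$ is the $N(0,v)$ density and the weights add up to one. The Dirichlet process mixture (DPM) of \citet{lo} and \citet{ew} lets the data choose how many components are occupied, and these are commonly read as sub-populations. If a sub-population is skewed, several Gaussians may be spent on it. For this reason \citet{fp}, among others, use the skew-normal kernel of \citet{az}, and \citet{cs} study the DPM of skew-normals. Canale and Scarpa establish large support and consistency for the density, two properties that the DPM of Gaussians also has. The claim that motivates their model, that it gives fewer clusters and that these match the real sub-populations, rests on numerical evidence.

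Later theory has not settled this claim. \citet{mh} show that a DPM with fixed precision is inconsistent for the number of components, and \citet{alrz} show that in certain models a prior on the precision restores consistency. \citet{asc} proves that the largest clusters recover a finite mixture, for well-specified location kernels with compact parameter space and fixed precision. That argument uses a strong form of identifiability which fails for skew-normals \citep{hn}. For misspecified kernels, \citet{ccb} prove that the posterior number of components of a finite mixture diverges, without a rate, and conjecture divergence for the DPM too.

A rate of divergence requires a lower bound on the number of terms in \eqref{eq:g} needed to approximate a given density. Upper bounds come from moment matching \citep{gv}. \citet{mwy} obtain lower bounds of the right order from moment matrices, when all components have the same known variance. Free variances change the problem: a wide Gaussian needs order $\log(1/\epsilon)$ narrow components but only one free component. \citet{dar} finds sharp rates of uniform approximation for Gaussian sums with free widths and \emph{signed} amplitudes. In a mixture, the mass that a component spills over the steep side of a density cannot be cancelled. This constraint drives the bounds below.

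In this paper we find the order of the number of Gaussians needed for a skew-normal density, and its exact asymptotics as the shape parameter grows. The second result is an analogue for mixtures, with the sharp constant, of the root-exponential theorem of \citet{new} on rational approximation. We then prove the claim of Canale and Scarpa, for their prior, when the data come from a generic finite mixture of skew-normals. The skew-normal DPM keeps a bounded number of clusters and finds the true ones, whereas the Gaussian DPM needs at least order $\log n$ clusters.

Section 2 introduces the models. Section 3 contains the approximation theorems and Section 4 the posterior results. Section 5 lists what remains open. All proofs are in the Appendix.

\section{Models}

\subsection{The skew-normal distribution}

Let $\phi=\phi_1$ and let $\Phi$ be its distribution function. For $\theta=(\xi,\omega,\lambda)$, the $SN(\xi,\omega,\lambda)$ density is
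\[
f_{SN}(x;\theta)=\frac2\omega\,\phi\Big(\frac{x-\xi}{\omega}\Big)\Phi\Big(\lambda\frac{x-\xi}{\omega}\Big).
\]
It is the density of $\xi+d|Z|+\sigma Z'$, where $Z,Z'$ are independent standard normals, $\sigma=\omega/\sqrt{1+\lambda^2}$ and $d=\lambda\sigma$. The limits $\lambda=\pm\infty$ are half-normal, with $d=\pm\omega$. A finite mixture
\[
f_0=\sum_{j=1}^kp_j\,f_{SN}(\cdot\,;\theta_j^0),\qquad p_j>0,
\]
is called \emph{regular} if its shapes are finite and nonzero, its scales $\omega^0_j$ are distinct, and the numbers $\sigma^0_j$ are distinct. This excludes only a null set of parameters, and the components may overlap arbitrarily. We write $P^0=\sum_jp_j\delta_{\theta_j^0}$.

\subsection{Mixtures of skew-normals and of Gaussians}

The DPM of skew-normals is
\[
f_P=\int f_{SN}(\cdot\,;\theta)\,dP(\theta),\qquad P=\sum_{h\ge1}\pi_h\delta_{\theta_h}\sim DP(\alpha P_0),\qquad \alpha\sim\text{Ga}(a_\alpha,b_\alpha),
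\]
where $\pi_h=V_h\prod_{l<h}(1-V_l)$ with $V_h\sim\text{Be}(1,\alpha)$. As in \citet{cs}, the base measure $P_0$ is given by
\[
\omega^{-2}\sim\text{Ga}(a_0,b_0),\qquad \xi\mid\omega\sim N(\xi_0,\kappa\omega^2),\qquad\lambda\sim N(0,\psi_0).
\]
The DPM of Gaussians is the same model with $\lambda=0$. All hyperparameters are fixed and arbitrary. Each observation is assigned to an atom of $P$. The occupied atoms are the clusters, and $K_n$ is their number.

The data $y_1,\dots,y_n$ are iid from $f_0$. An event holds \emph{with high posterior probability} (whp) if its posterior probability tends to one in probability. Its complement is then called negligible. The symbols $c,C$ denote positive constants that may change from line to line.

\section{Approximation by Gaussian mixtures}

Let $M(f,\epsilon)$ be the least $m$ for which some mixture \eqref{eq:g} has $\|f-g\|_1\le\epsilon$. Define $M_K(f,\epsilon)\le M(f,\epsilon)$ in the same way from the Kolmogorov distance $d_K$ between distribution functions. Means and variances are unrestricted.

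\begin{theorem}\label{th:fixed}
If $f_0$ is regular, there are $c,C>0$ such that for all small $\epsilon$
\[
c\log(1/\epsilon)\le M_K(f_0,\epsilon)\le M(f_0,\epsilon)\le C\log(1/\epsilon).
\]
\end{theorem}

The next theorem gives the exact price of strong skewness. Define
\begin{equation}\label{eq:cstar}
c_*=\min_{0<\vartheta<\pi/4}\frac{\cos^2\vartheta}{\vartheta\cos2\vartheta}=2.8507\ldots
\end{equation}

\begin{theorem}\label{th:sharp}
Let $f$ be skew-normal with shape $\lambda\in[-\infty,\infty]$. Put $L=\log(1/\epsilon)$ and $\Lambda=\min\{\log|\lambda|,L\}$. If $\epsilon\to0$ and $|\lambda|\to\infty$ in any manner, with $|\lambda|=\infty$ allowed, then
\[
M_K(f,\epsilon)\sim M(f,\epsilon)\sim\frac{c_*}{4\pi}\,\Lambda(2L-\Lambda).
\]
The lower bound, with $\Lambda=L$, also holds for an exponential density.
\end{theorem}

Thus one skew-normal is worth about $0.454\log|\lambda|\log(1/\epsilon)$ Gaussians when $1\ll\log|\lambda|\ll L$. One half-normal is worth about $0.227\log^2(1/\epsilon)$. Inverting the last formula gives the rate in the abstract, since $\sqrt{4\pi/c_*}=2.0995\ldots$

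Both lower bounds come from one counting principle. Call \eqref{eq:g} a \emph{Gaussian sum} when the positive weights need not add up to one, and call the points $(\mu_j,v_j)$ its \emph{poles}. Call a function \emph{caloric} if it is smooth and satisfies $\partial_tF+\frac12\partial_x^2F=0$. The function
\[
G(x,t)=\sum_{j:\,v_j>t}w_j\,\phi_{v_j-t}(x-\mu_j)
\]
is caloric away from the poles and equals $g$ at $t=0$.

\begin{lemma}\label{le:sturm}
Let $\Omega=\{(x,t):x_1\le x\le x_2,\ 0\le t\le T(x)\}$, with $T$ continuous and positive. Let $\Gamma$ be the union of its top and its two vertical sides, and suppose that $\Gamma$ contains no pole. Let $F$ be continuous on $\Omega$ and caloric in its interior, with $F>G$ on $\Gamma$. Suppose that $F(\cdot,0)-g$ is negative at $N$ points of $(x_1,x_2)$ and positive somewhere between each two consecutive ones. Then $\Omega$ contains at least $N$ poles.
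\end{lemma}

This is a local form of Sturm's principle for the heat equation, which \citet{kmv} used on the whole line to count the zeros of a signed Gaussian sum. We apply it to the target plus an artificial oscillation. The oscillation is larger than the approximation error at $t=0$ and harmless on $\Gamma$, so each of its periods accounts for one component.

\section{Posterior number of clusters}

We begin with Gaussian kernels.

\begin{theorem}\label{th:gauss}
Under the DPM of Gaussians the following hold.
\begin{enumerate}
\item[(i)] If $f_0$ is regular, there is $c>0$ such that, for each $\gamma\in(0,1/2)$, whp at least $c\gamma\log n$ clusters contain $n^{1-\gamma}$ or more observations.
\item[(ii)] If $f_0$ is regular and $P_0$ is conditioned on $\omega\ge\omega_*$, where $0<\omega_*<\min_j\sigma_j^0$, then whp $c\log n\le K_n\le C\log n$.
\item[(iii)] If $f_0$ is half-normal or exponential, then whp $K_n\ge c\log^2n$.
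\end{enumerate}
\end{theorem}

By (i), the surplus survives the removal of all clusters smaller than $n^{1-\gamma}$. By (iii), a single population with an edge produces more clusters than the order $\log n$ expected a priori for any fixed $\alpha$. The exponential is the fourth simulation scenario of \citet{cs}.

The upper bound in (ii) does not follow from the usual prior mass argument, because our lower bound on the evidence is only $\exp(-C\log^2n)$. We use instead a version of Carath\'eodory's theorem that keeps track of volume. It plays the role that self-regularization plays for the nonparametric maximum likelihood estimator \citep{pw}.

\begin{lemma}\label{le:cara}
Let $P_0$ be a probability measure on a space $\Theta$, and let $\m:\Theta\to\R^J$ be measurable with first coordinate $1$. For $\zeta>0$ put $\nu(ds,d\theta)=(s\vee\zeta)^{-1}ds\,P_0(d\theta)$ on $[0,\infty)\times\Theta$. For every measurable $\Psi\ge0$ on $\R^J$, every measurable $S\subset[\zeta,\infty)\times\Theta$ and every $N\ge1$,
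\[
\frac1{N!}\int_{S^N}\Psi\Big(\sum_{i\le N}s_i\m(\theta_i)\Big)d\nu^N\le\sum_{j=1}^{J\wedge N}\Big(1+\frac Nj\Big)^j\frac{\nu(S)^{N-j}}{(N-j)!}\,I_j,
\]
where $I_j=\frac1{j!}\int\Psi\big(\sum_{i\le j}s_i\m(\theta_i)\big)d\nu^j$.
\end{lemma}

We conclude with skew-normal kernels. Here the mixing measure is not identified, since every skew-normal is itself a mixture of Gaussians, which are skew-normals with $\lambda=0$. The posterior nevertheless selects the finite representation.

\begin{theorem}\label{th:sn}
Let $f_0$ be regular, with $k$ components. Under the DPM of skew-normals the following hold.
\begin{enumerate}
\item[(i)] For every sequence $M_n\to\infty$, whp $K_n\le M_n$.
\item[(ii)] For every $\eta>0$, whp the $k$ largest clusters can be labelled so that their sizes $n_j$ and parameters $\theta_j^*$ satisfy $|n_j/n-p_j|<\eta$ and $|\theta_j^*-\theta_j^0|<\eta$.
\end{enumerate}
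\end{theorem}

\section{Discussion}

Under the same gamma prior on the precision, the shape parameter changes the number of clusters from logarithmic to bounded. The Gaussian lower bounds are not specific to the Dirichlet process. By Theorems \ref{th:fixed} and \ref{th:sharp}, they constrain the number of components of any Gaussian mixture that estimates the distribution function at a polynomial rate, including penalized and repulsive ones.

Several questions remain open. We have not found the constant in Theorem \ref{th:fixed} for a fixed shape. The matching upper bound in Theorem \ref{th:gauss}(ii) uses a floor on the scale, and without it our proof gives only $K_n\le\log^5n$. Theorem \ref{th:sn} allows a bounded number of clusters of size $o(n)$, so it does not assert that $K_n=k$. Finally, Lemma \ref{le:sturm} is a planar argument, and sharp multivariate counts will need another idea.

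\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{le:sturm}]
Merge equal poles and put $W=F-G$. The sign pattern persists for small $t>0$, so after raising the base slightly we may assume that $W$ is caloric up to the base. Near pole $j$ write $W=W_j-E_j$, where $E_j$ is the $j$th term of $G$ and $W_j$ is caloric. Adding a small positive constant to $F$, we may assume $W_j(\mu_j,v_j)\ne0$ for every pole in $\Omega$.

Each pole has a punctured rectangular neighbourhood in which $\{W<0\}$ and $\{W>0\}$ are connected or empty. This is clear if $W_j<0$ at the pole. If $W_j>0$, take a rectangle whose height is small compared with its width. Then $W>0$ on its vertical sides and for $t\ge v_j$. For $t<v_j$, the function $\log(E_j/W_j)$ is strictly concave in $x$ and positive at $x=\mu_j$. So each lower slice consists of a negative interval around $\mu_j$ and two positive intervals reaching the sides, which gives the claim.

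Let $U$ be a component of $\{W\neq0\}$ in $\Omega$ minus the poles, and suppose that $U$ does not meet $\Gamma$. The function $Y=e^t|W|$ has no maximum in $U$. Indeed, at a maximum $\partial_tY\le0$ and $\partial_x^2Y\le0$, whereas $\partial_tY+\frac12\partial_x^2Y=Y>0$. Its supremum is therefore approached at some pole $j$. If $W>0$ on $U$, then $U$ contains the nearby points with $t\ge v_j$, where $W=W_j$, while $W\le W_j$ at all nearby points. So $e^tW_j$, restricted to $t\ge v_j$, has a positive local maximum at the pole, which is impossible for the same reason.

Hence every positive component meets $\Gamma$. Every negative component has a pole in its closure, and different negative components have different poles. If two of the $N$ points were in the same component, an arc joining them there would separate a positive point of the base from $\Gamma$. So there are at least $N$ negative components.
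\end{proof}

The next lemma is a form of the moment matching argument of \citet{gv}.

\begin{lemma}\label{le:poly}
Let $X,s>0$ and $J\ge2$. There are continuous maps $\m(\mu,v)$ and $\e(y)$ into $\R^J$, the first coordinate of $\m$ being $1$, such that
\[
|\phi_v(y-\mu)-\langle\m(\mu,v),\e(y)\rangle|\le4s^{-1}e^{X^2/s^2-J}\qquad(|y|\le X,\ \mu\in\R,\ v\ge s^2).
\]
Consequently, a positive mixture of such Gaussians with total mass $w$ agrees on $[-X,X]$, within $8ws^{-1}e^{X^2/s^2-J}$, with a Gaussian sum of mass $w$ that has at most $J$ poles, all in the support of the mixing measure.
\end{lemma}

\begin{proof}
On the ellipse with foci $\pm X$ and minor semiaxis $X\sinh1$ we have $|\phi_v(z-\mu)|\le0.4s^{-1}e^{X^2/s^2}$. By Bernstein's estimate, the $l$th Chebyshev coefficient is at most $2e^{-l}$ times this bound. Let $\m$ consist of $1$ and the coefficients of degree less than $J-1$. The last assertion is Carath\'eodory's theorem for the integral of $\m$.
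\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
Put $L=\log(1/\epsilon)$ and $u=\sqrt L$. With $s=\min_j\sigma_j^0$, the density $f_0$ is the convolution of $\phi_{s^2}$ with a sub-Gaussian law. Lemma \ref{le:poly}, with $X=Cu$ and $J=O(L)$, gives the upper bound. The mass outside $[-X,X]$ is controlled because total masses agree.

For the lower bound, an affine map makes the component of largest scale $SN(0,1,\lambda)$ with $\lambda>0$. Let $p$ be its weight. For some $T_0\in(1/2,1)$,
\[
|f_0(x)-2p\phi(x)1_{x>0}|\le Ce^{-x^2/(2T_0)}.
\]
Fix $T\in(T_0,1)$ and $a\in(0,1)$ with $(T^{-1/2}+a)^2+a^2\le1/T_0$. Let $d_K(f_0,g)\le\epsilon$. Then $g$ has mass at most $Ce^{-L/(2T_0)}$ to the left of $-u$.

Consider the components with $v_j\ge T$. One with $\mu_j\le au\sqrt{v_j}$ has a fraction at least $\Phi(-(T^{-1/2}+a)u)$ of its mass to the left of $-u$. These components therefore have total weight $O(ue^{-a^2L/2})$. The others put mass at most $e^{-a^2L/8}$ to the left of $au/4$. Let $g_1$ be the sum of the components with $v_j<T$, and let $I=[au/8,au/4]$. Since $\phi\ge ce^{-a^2L/32}$ on $I$, there is $c_1>0$ such that
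\begin{equation}\label{eq:window}
\Big|\int_{I'}(2p\phi-g_1)\Big|\le e^{-c_1L}\max_{I'}\phi\qquad\text{for every interval }I'\subset I.
\end{equation}

Define $\tau>0$ by $\tau^2T/(1-T)=c_1L$ and take the caloric function
\[
F(x,t)=2p\,\phi_{1-t}(x)+p\,e^{-c_1L/2}e^{-\tau^2/2}\Re\phi_{1-t}(x-i\tau).
\]
Since $e^{-\tau^2/2}|\phi_{1-t}(x-i\tau)|=\phi_{1-t}(x)e^{\tau^2t/(2-2t)}$, we have $F\ge p\phi_{1-t}$ for $t\le T$. So Lemma \ref{le:sturm} applies to $g_1$ on $[-X,X]\times[0,T]$ once $X$ is large. Moreover $F(x,0)=p\phi(x)\{2+e^{-c_1L/2}\cos\tau x\}$. Between consecutive zeros of $\cos\tau x$ in $I$, $\phi$ varies by a bounded factor. By \eqref{eq:window}, the integral of $F(\cdot,0)-g_1$ there has the sign of the cosine. Hence $g_1$ has at least $\tau|I|/(2\pi)-2\ge cL$ terms.
\end{proof}

The two bounds in Theorem \ref{th:sharp} match because $c_*$ governs both parts of the next lemma.

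\begin{lemma}\label{le:saddle}
Let $\ell\ge1$ and $\tau=c_*\ell$.
\begin{enumerate}
\item[(a)] The function $H(x,t)=E(x+i\sqrt tZ)^{i\tau}$ is continuous for $x>0$, $t\ge0$, and caloric for $t>0$. It satisfies $|H(x,t)|\le C\sqrt\ell\,e^\ell$ for $t\le x^2/(2\ell)$.
\item[(b)] Let $0<\eta<1/2$, $R>1$, $r>0$, $h=2\pi/\tau$ and $\mu_j=e^{jh}$, $j\in\mathbb Z$. For some $0<w\le C$, the Gaussian sum
\[
U(x)=w\sum_{r/4\le\mu_j\le2Rr/\eta}h\mu_j\,\phi_{\mu_j^2/(2\ell)}(x-\mu_j)
\]
satisfies $|U-1|\le C_{\eta,R}\,\ell^{3/2}e^{-(1-2\eta)\ell}$ on $[r/2,2Rr]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Continuity and the equation follow by dominated convergence and differentiation under the expectation. By scaling take $x=1$, and put $\ell'=1/(2t)\ge\ell$. Then
\[
H(1,t)=-i\sqrt{\ell'/\pi}\int_{\Re z=1}z^{i\tau}e^{\ell'(z-1)^2}dz .
\]
Move the contour to the right branch of the hyperbola $\Re z^2=\Re z$, on which $\Re(z-1)^2=1-\Re z$. This is allowed because $z^{i\tau}$ is bounded and $\Re(z-1)^2$ increases along horizontal segments from the line to the hyperbola. On the hyperbola, with $\vartheta=\arg z$, we have $\Re z=\cos^2\vartheta/\cos2\vartheta\ge c_*|\vartheta|$. Hence $\tau|\vartheta|\le(\ell-1)\Re z+3$, and the integrand is bounded in modulus by
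\[
e^{\ell+2}\exp\{-(\ell'-\ell+1)(\Re z-1)\}.
\]
Since $\Re z-1\ge c\min(|\operatorname{Im}z|^2,|\operatorname{Im}z|)$, the integral is at most $Ce^\ell(\ell'-\ell+1)^{-1/2}$. Finally $\ell'/(\ell'-\ell+1)\le\ell$.

(b) Put $q(z)=\sqrt{\ell/\pi}\,e^{-\ell-\ell z^2}(e^{2\ell z}-1)$ and $\hat q(s)=\int_0^\infty q(z)z^{-is}dz/z$. The function $y\mapsto q(e^y)$ is a Schwartz function, so Poisson summation gives
\[
h\sum_jq(x/\mu_j)=\sum_{l\in\mathbb Z}\hat q(l\tau)x^{il\tau}.
\]
We have $\hat q(0)\ge c$, because $q\ge0$ on $(0,\infty)$ and $q\ge c\sqrt\ell$ on $[1,1+\ell^{-1/2}]$. Let $\vartheta_*$ attain the minimum in \eqref{eq:cstar} and put $\rho_*=\cos\vartheta_*/\cos2\vartheta_*$. On the rays $z=\rho e^{\pm i\vartheta_*}$,
\[
|q(z)/z|\le2\ell^{3/2}\exp\{-\ell+\tau\vartheta_*-\ell(\rho-\rho_*)^2\cos2\vartheta_*\}.
\]
For $l\neq0$, rotate the integral to the ray on which $|z^{-il\tau}|=e^{-|l|\tau\vartheta_*}$. This gives $\sum_{l\ne0}|\hat q(l\tau)|\le C\ell e^{-\ell}$.

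For $x\in[r/2,2Rr]$, the indices omitted from $U$ have $x/\mu_j\ge2$ or $x/\mu_j\le\eta$. They contribute $O(\ell^{3/2}e^{-(1-2\eta)\ell})$ to the sum, since $q(z)\le\sqrt\ell e^{-\ell(z-1)^2}$ for $z\ge2$ and $q(z)\le2\ell^{3/2}ze^{-(1-2\eta)\ell}$ for $0<z\le\eta$. For each retained index, $q(x/\mu_j)$ differs from $\mu_j\phi_{\mu_j^2/(2\ell)}(x-\mu_j)$ by at most $\sqrt\ell e^{-\ell}$. Take $w=1/\hat q(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
By affine invariance take $\omega=1$ and $\lambda>0$. Fix $\eta\in(0,1/20)$ and $R>100/\eta^2$. We let $\Lambda\to\infty$ first, then $R\to\infty$, then $\eta\to0$. Note that $\Lambda(2L-\Lambda)\ge\Lambda L$. As in \citet{dar}, components are counted separately in each range of scales.

\emph{Lower bound.} Take the location to be $\xi=2\sqrt L/\lambda$ and put $F_0(x,t)=2\phi_{1-t}(x-\xi)$. For the standard exponential put instead $\xi=0$ and $F_0=e^{-x-t/2}$. If $d_K(f,g)\le\epsilon$, then
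\begin{equation}\label{eq:leak}
\int_{-\infty}^0g\le3\epsilon,\qquad\Big|\int_I\{g-F_0(\cdot,0)\}\Big|\le3\epsilon\quad\text{for all intervals }I\subset[2\xi,\infty).
\end{equation}
We may assume that $g$ has at most $L^2$ terms. We claim that if $r\ge\max(2\xi,\epsilon^{1-8\eta})$ and $Rr\le\eta\sqrt L$, then
\begin{equation}\label{eq:block}
\#\{j:r<\mu_j<Rr\}\ge\frac{c_*}{2\pi}\{\log(r/\epsilon)-7\eta L\}\log(\eta R/32)-2 .
\end{equation}

Measure $x$ in units of $r$ and $t$ in units of $r^2$, keeping the values of all functions. The total weight of $g$ becomes $1/r\le e^L$. The bounds in \eqref{eq:leak} become $3e^{-\ell_0}$, where $\ell_0=\log(r/\epsilon)\in[8\eta L,2L]$. We choose $x_1\in[1,2]$, $x_2\in[R/2,R]$ and $\ell\in[\ell_0-2\eta L-1,\ell_0-2\eta L]$, and set
\[
\Omega=\{x_1\le x\le x_2,\ 0\le t\le x^2/(2\ell)\}.
\]
The choice can be made so that $g(x_1),g(x_2)\le10$ and $\Gamma$ is at distance at least $L^{-5}$ from every pole. Indeed, by \eqref{eq:leak} and Markov's inequality, $g\le10$ on at least half of each range. Each pole excludes values of $x_i$ of measure $O(L^{-5})$ and values of $\ell$ of measure $O(L^{-3})$. In the original units, $\Omega$ lies in $\{2\xi\le x\le\eta\sqrt L,\ t\le1/2\}$, so $F_0\ge e^{-\eta L}$ on $\Omega$.

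Next we bound $G$ on $\Gamma$. For $0<t<v$ and any $y$, the Cauchy--Schwarz inequality gives $(y-\mu)^2/v\le(y-x)^2/t+(x-\mu)^2/(v-t)$. Therefore
\[
\phi_{v-t}(x-\mu)\le\sqrt{v/(v-t)}\;e^{(x-y)^2/(2t)}\phi_v(y-\mu).
\]
On $\Gamma$ we have $t\le1$. Use this inequality for the terms with $v_j-t\ge L^{-12}$. The remaining terms have $|x-\mu_j|\ge L^{-5}/2$ and contribute at most $e^{-L}$. Thus
\[
G(x,t)\le2L^6e^{(x-y)^2/(2t)}g(y)+e^{-L}\qquad\text{on }\Gamma,\text{ for every }y.
\]
On the sides take $y=x$, which gives $G\le L^7$. On the top take $y\in[-1/L,0]$ with $g(y)\le3Le^{-\ell_0}$, as \eqref{eq:leak} allows. Then $(x-y)^2/(2t)\le\ell+5$, so $G\le CL^7e^{-2\eta L}<F_0/4$.

The caloric function
\[
V(x,t)=L^7\big\{e^{3\ell-\ell x-\ell^2t/2}+e^{-\ell+2\ell x/x_2-2\ell^2t/x_2^2}\big\}
\]
is at least $L^7$ on both sides of $\Omega$. It is at most $2L^7e^{\eta L-\ell}$ on $[4,\eta R/8]\times\{0\}$. Let $H$ be given by Lemma \ref{le:saddle}(a) with parameter $\ell_1=\ell-4\eta L$, and put $a=e^{2\eta L-\ell}$. Then $a|H|\le C\sqrt Le^{-2\eta L}<F_0/4$ on $\Omega$. So $F=F_0+V+a\Re H$ exceeds $G$ on $\Gamma$.

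On $[4,\eta R/8]$, the function $F(x,0)-g(x)$ equals $a\cos(c_*\ell_1\log x)$ plus a remainder whose integral over any subinterval is $o(a/L)$. Its integral between consecutive zeros of the cosine therefore has the sign of the cosine. Lemma \ref{le:sturm} yields \eqref{eq:block}.

Apply \eqref{eq:block} with $r=4\sqrt Le^{-(1-8\eta)\Lambda}R^b$, for all integers $b\ge0$ such that $Rr\le\eta\sqrt L$. The intervals are disjoint, and summing gives
\[
m\ge\frac{c_*}{2\pi}\,\frac{\log(\eta R/32)}{\log R}\Big\{L\Lambda-\frac{\Lambda^2}2-C\eta L\Lambda\Big\}-C_{\eta,R}L .
\]
This proves the lower bound.

\emph{Upper bound.} Changing the shape from $\lambda$ to $\lambda'$ changes the density by $(2/\pi)|\arctan\lambda-\arctan\lambda'|$ in $L_1$. It therefore suffices to obtain error $o(\epsilon)$ when $\lambda=e^\Lambda\le1/\epsilon$. Put $S_r(x)=\Phi\{8\sqrt L(x/r-1)\}$. Outside $[r/2,3r/2]$ this function is within $\epsilon^8$ of $1_{x>r}$. Let $r_b=8\sqrt LR^b/\lambda$ and $B=\lceil\Lambda/\log R\rceil$. Taking the location to be $r_0$,
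\[
f(x)=2\phi(x-r_0)\Big[\sum_{b=0}^{B-1}\{S_{r_b}(x)-S_{r_{b+1}}(x)\}+S_{r_B}(x)\Big].
\]
The last term contributes $O(\epsilon^2)$ in $L_1$. Multiplication by $2\phi(\cdot-r_0)\le1$ maps a Gaussian sum to one with the same number of terms. So it is enough to approximate each $\chi=S_r-S_{Rr}$, with $r=r_b$, within $O(\epsilon^{1+\eta})$ in $L_1$. We write $\approx$ for equality up to such an error.

Let $U$ be given by Lemma \ref{le:saddle}(b) with $\ell=\log(r/\epsilon)+6\eta L\in[6\eta L,2L]$. Then $re^{-(1-2\eta)\ell}\le\epsilon^{1+2\eta}$, so $\chi\approx\chi U$. Put $Q=2/\eta$ and split $U=U_1+U_2+U_3$ according to whether $\mu_j\le Qr$, $Qr<\mu_j<Rr/Q$ or $\mu_j\ge Rr/Q$. A term with $\mu_j>Qr$ has a fraction at most $e^{-(1-2\eta)\ell}$ of its mass to the left of $2r$. A term with $\mu_j<Rr/Q$ has a fraction at most $e^{-\ell}$ to the right of $Rr/2$. The mass of $U$ is at most $C_{\eta,R}r$. Hence
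\[
\chi\approx S_rU_1+U_2+(1-S_{Rr})U_3 .
\]

Both $S_r$ and $1-S_r$ are positive mixtures of Gaussians of variance $r^2/(64L)$. So $S_rU_1$ is a positive mixture of Gaussians of variance at least $cr^2/L$. Its mass is at most $C_\eta r$, of which at most $C_\eta re^{-\ell}$ lies outside $[-2Qr,2Qr]$. Lemma \ref{le:poly} replaces it, in the sense of $\approx$, by at most $C_\eta L$ terms. The same holds for $(1-S_{Rr})U_3$, whose variances are at least $c(Rr/Q)^2/L$, using $X=2QRr$. Here $C_\eta$ does not depend on $R$.

Block $b$ thus needs at most $(c_*\ell/2\pi)\log R+C_\eta L$ terms. The total is at most
\[
\frac{c_*}{2\pi}\Big(L\Lambda-\frac{\Lambda^2}2\Big)+\Big(C\eta+\frac{C_\eta}{\log R}\Big)L\Lambda+C_{\eta,R}L .
\]
The total error is $O(L\epsilon^{1+\eta})=o(\epsilon)$, and normalizing the sum at most doubles it.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:cara}]
Fix $\theta_1,\dots,\theta_N$ and let $j$ be the rank of the vectors $\m_i=\m(\theta_i)$. Call $B\subset\{1,\dots,N\}$ a basis if $(\m_i)_{i\in B}$ is a basis of their span. Define $s^B\in\R^B$ by $\sum_{i\in B}s_i^B\m_i=\sum_is_i\m_i$.

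On the compact polytope $\{s'\ge0:\sum s_i'\m_i=\sum s_i\m_i\}$, the linear function $\sum s_i'/s_i$ has minimum at most $N$, attained at a vertex. So some basis has $s^B\ge0$ and $\sum_{i\in B}s^B_i/s_i\le N$. Since $s_i\ge\zeta$, the arithmetic-geometric mean inequality gives $\prod_{i\in B}(s_i^B\vee\zeta)/s_i\le(1+N/j)^j$. Therefore
\[
\prod_{i\le N}\frac1{s_i}\le\Big(1+\frac Nj\Big)^j\sum_B1\{s^B\ge0\}\prod_{i\in B}\frac1{s_i^B\vee\zeta}\prod_{i\notin B}\frac1{s_i}.
\]
For each $B$, the linear map $s\mapsto(s^B,(s_i)_{i\notin B})$ has determinant one. Make this substitution, keep the constraint $(s_i,\theta_i)\in S$ only for $i\notin B$, and integrate over the $\theta_i$. There are $\binom Nj$ sets $B$ of size $j$, which gives the result.
\end{proof}

From now on $L=\log n$. We use three standard facts.

\smallskip\noindent(F1) Let $Z_n=\int\prod_i(f_P/f_0)(y_i)\,d\Pi$, where $\Pi$ is the prior, and let $\Pr$ be the joint law of parameters, allocations and data in the Bayesian model. By Fubini's theorem,
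\[
E_{f_0}\{1_E(y)\,Z_n\,\Pi(B\mid y)\}\le\Pr(B,\ y\in E).
\]
Suppose that $Z_n\ge e^{-u_n}$ with probability tending to one, where $u_n\to\infty$. Then events of prior probability at most $e^{-2u_n}$ are negligible, so whp $\alpha\le Cu_n$. The Dvoretzky--Kiefer--Wolfowitz inequality bounds by $2e^{-2nt^2}$ the probability that an empirical distribution function is at distance more than $t$ from its mean. Taking for $E$ the event that it is within $\sqrt{u_n/n}$ of the true one, we get whp $d_K(f_P,f_0)\le2\sqrt{u_n/n}$.

\smallskip\noindent(F2) Given $\alpha$, the clusters and their parameters, $P=\sum_jw_j\delta_{\theta_j^*}+w_0P'$. Here $(w_1,\dots,w_{K_n},w_0)$ is Dirichlet$(n_1,\dots,n_{K_n},\alpha)$ and $P'$ is an independent $DP(\alpha P_0)$.

\smallskip\noindent(F3) Given the clusters and the data, $\alpha$ has density proportional to $\alpha^{a_\alpha+K_n-2}e^{-b_\alpha\alpha}\prod_{i<n}(1+\alpha/i)^{-1}$. Its ratio to the $\text{Ga}(a_\alpha+K_n-1,\,b_\alpha+1+L)$ density is increasing, so $\alpha$ is stochastically larger than this gamma law. In particular, whp $\alpha\ge1/n$.

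\begin{proof}[Proof of Theorem \ref{th:gauss}]
\emph{Evidence.} Let $f_0$ be regular and $s=\min_j\sigma_j^0$. With probability tending to one, all data lie in $[-C\sqrt L,C\sqrt L]$, where $f_0\ge n^{-C}$. Write $f_0=\phi_{s^2}*Q$ and condition $Q$ to $[-X,X]$, with $X$ a large multiple of $\sqrt L$. Lemma \ref{le:poly} gives a mixture with $J=O(L+X^2/s^2)$ terms and means in $[-X,X]$ which is at least $(1-2/n)f_0$ at the data. Require $\alpha\in[1,2]$, and require the first $J$ sticks and atoms to be within $n^{-C}$ of those of this mixture. This event has prior probability at least $e^{-CJ^2}$, with or without the floor $\omega_*$, and on it $f_P\ge(1-3/n)f_0$ at the data. So (F1) applies with $u_n=CL^2$.

In case (iii), suppose after a reflection and shift that the support is $[0,\infty)$. Take $s=n^{-1/5}$ and let $Q$ be $f_0$ conditioned to $[0,CL]$ and shifted left by $sL$. As $f_0$ decreases on its support, at the data we have
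\[
\phi_{s^2}*Q(y)\ge(1-1/n)f_0(y+2sL)\ge e^{-CsL^2}f_0(y)\quad\text{and}\quad f_0(y)\ge n^{-C}.
\]
The same construction with $X=CL$ gives $u_n=C(nsL^2+J^2)=O(n^{4/5}L^4)$.

\emph{Lower bounds.} For regular $f_0$, whp $\alpha\le L^3$. Given such an $\alpha$, $K_n$ is a priori a sum of independent indicators with mean $O(L^4)$. By (F1) and Chernoff's bound, whp $K_n\le L^5$. By (F2) and Markov's inequality, whp the clusters of size at least $n^{1-\gamma}$ carry all but $n^{-\gamma}L^6$ of the mass of $P$. After normalization they form a mixture within Kolmogorov distance $n^{-\gamma/2}$ of $f_0$. Theorem \ref{th:fixed} gives (i) and the lower bound in (ii). In case (iii), whp $w_0\le n^{-1/6}$, so the $K_n$ clusters form a mixture within $n^{-1/11}$ of $f_0$. Theorem \ref{th:sharp} gives (iii).

\emph{Upper bound in (ii).} Given $\alpha$, let $\Xi=\sum s_i\delta_{\theta_i}$ be the gamma process with Poisson intensity $\alpha s^{-1}e^{-s}ds\,P_0(d\theta)$, and let $\mathcal L(\Xi)=\prod_if_\Xi(y_i)$. The measure $P=\Xi/|\Xi|$ is a Dirichlet process independent of the total mass $|\Xi|$, and $E|\Xi|^n=(\alpha)_n=\alpha(\alpha+1)\cdots(\alpha+n-1)$. So the posterior is obtained by weighting the prior of $(\alpha,\Xi)$ by $\mathcal L(\Xi)/(\alpha)_n$. Under this law $|\Xi|\sim\text{Ga}(\alpha+n,1)$ given $(\alpha,P)$. By (F2), given the clusters, the occupied atoms have independent $\text{Ga}(n_j,1)$ masses and the rest of $\Xi$ is a gamma process.

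Fix a compact set $A$ of parameters with $p=P_0(A)>0$ and scales above $2\max_j\omega_j^0$. Comparing the tails of $f_P$ and $f_0$ at $\max_j\omega_j^0\sqrt{L/2}$ gives whp $P(A)n^{-1/16-o(1)}\le n^{-1/4+o(1)}$. Also, leaving out $y_i$ and using the P\'olya urn,
\[
\Pi\{f_P(y_i)\le u\mid\alpha,y\}\le\frac u{E\{f_P(y_i)\mid\alpha,y_{-i}\}}\le\frac{u(\alpha+n)}{\alpha f_{P_0}(y_i)},
\]
and $f_{P_0}(y_i)\ge n^{-C}$. Hence, for a large $C_1$, with $\beta=C_1+3$ and $\zeta=n^{-\beta}$, the following event $\mathcal G$ holds whp:
\begin{itemize}
\item $1/n\le\alpha\le L^3$, $|\Xi|\le2n$, $\Xi(A)\le n^{7/8}$ and $\min_if_\Xi(y_i)\ge n^{-C_1}$;
\item the atoms of mass below $\zeta$ are unoccupied and have total mass at most $n\zeta$.
\end{itemize}
Call the other atoms large and let $N$ be their number. On $\mathcal G$ we have $K_n\le N$.

Because $\omega\ge\omega_*$, Lemma \ref{le:poly} provides $\m$ and $\e$, of dimension $J=O(L)$, with error at most $\zeta$ at all data points. For $b\in\R^J$ let $\Psi(b)=e^{-b_1}\prod_i\langle b,\e(y_i)\rangle$ if $b_1\le2n$ and every factor of the product is at least $n^{-C_1}/2$. Let $\Psi(b)=0$ otherwise. An error $O(n\zeta)$ in such a factor is a relative error $O(n^{-2})$. This has two consequences. First, on $\mathcal G$ we have $\mathcal L(\Xi)\le2e^{b_1}\Psi(b)$, where $b=\sum s_i\m(\theta_i)$ over the large atoms. Second, if $\Xi'$ has at most $J$ atoms and $\Xi''$ consists of its large atoms, then $\Psi(\int\m\,d\Xi')\le2e^{-|\Xi''|}\mathcal L(\Xi'')$. With $\nu$ and $I_j$ as in Lemma \ref{le:cara}, and since $\nu\{s<\zeta\}=1$, it follows that
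\[
\sum_{j\le J}I_j\le2eY,\qquad Y=\sum_{l\le J}\frac1{l!}\int_{\min s_i\ge\zeta}e^{-\sum s_i}\,\mathcal L\Big(\sum_{i\le l}s_i\delta_{\theta_i}\Big)d\nu^l .
\]

A priori, the configuration of $N$ large atoms has law $e^{-\alpha E_\zeta}\alpha^Ne^{-\sum s_i}d\nu^N/N!$, where $E_\zeta=\int_\zeta^\infty e^{-s}ds/s=\beta L+O(1)$. Restricting to $\alpha\in[1,2]$ and using that $\mathcal L$ is increasing, we see that the normalizing constant of the posterior is at least $n^{-C}Y/(n-1)!$.

On $\mathcal G$ the large atoms lie in $S=\{\zeta\le s\le2n,\ s\le n^{7/8}\text{ if }\theta\in A\}$, and $\nu(S)\le(\beta+1-p/8)L+1$. Choose $z>1$ with $z^2(\beta+1-p/8)<\beta+1$. Note that $(1+N/j)^j\le C^jz^N$. Applying Lemma \ref{le:cara} and summing over $N$,
\[
E(z^N1_{\mathcal G}\mid y)\le n^C\sup_{1/n\le\alpha\le L^3}\frac{(n-1)!}{(\alpha)_n}(1+C\alpha)^J\exp\{z^2\alpha\nu(S)-\alpha E_\zeta\}.
\]
In this range, $(n-1)!/(\alpha)_n\le n\prod_{L^6\le i<n}(1+\alpha/i)^{-1}\le ne^{-\alpha(L-7\log L)}$. The right side of the display is therefore at most $n^C\sup_\alpha(1+C\alpha)^Je^{-c\alpha L}$, which is at most $n^{C'}$ because $J=O(L)$. Markov's inequality gives whp $N\le CL$.
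\end{proof}

\begin{lemma}\label{le:indep}
Let $f_0$ be regular.
\begin{enumerate}
\item[(a)] $P^0$ is the only finitely supported mixing measure that gives $f_0$, even if $\lambda=\pm\infty$ is allowed.
\item[(b)] Let $\bar\theta=(0,\bar\omega,0)$ with $\bar\omega>\max_j\omega^0_j$. The $k$ densities $f_{SN}(\cdot\,;\theta_j^0)$, their $3k$ derivatives in the parameters, and $f_{SN}(\cdot\,;\bar\theta)$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
Related statements appear in \citet{hn}. The moment generating function of a skew-normal is $2e^{\xi s+\omega^2s^2/2}\Phi(ds)$. For $s>0$ and $d\neq0$ it equals
\[
2\cdot1_{d>0}\,e^{\xi s+\omega^2s^2/2}-2\varrho(ds)\,e^{\xi s+\sigma^2s^2/2},
\]
where $\varrho(u)=\operatorname{sign}(u)e^{u^2/2}\Phi(-|u|)$. This function has the divergent asymptotic expansion $(2\pi)^{-1/2}\sum_l(-1)^l(2l-1)!!\,u^{-2l-1}$. In a vanishing linear combination, group the terms by exponential factor. In both cases below, each coefficient is either identically zero or has a nonzero expansion in powers of $s$. Letting $s\to\infty$ and taking the fastest growing exponential with nonzero coefficient shows that all coefficients vanish.

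(a) Let $c(\xi,\sigma,d)$ be the masses of another mixing measure minus those of $P^0$. Each coefficient is a constant minus $2\sum_{d\ne0}c(\xi,\sigma,d)\varrho(ds)$. By a Vandermonde argument, its expansion vanishes only if the constant is zero and $c(\xi,\sigma,d)=c(\xi,\sigma,-d)$ for all $d$, and then the coefficient is identically zero. A negative value of $c$ would now force $P^0$ to have two atoms with the same $\omega$. So $c\ge0$, and $c=0$ because its total is zero.

(b) In the coordinates $(\xi,\omega^2,d)$, differentiation in $\xi$ and $\omega^2$ multiplies the generating function by $s$ and $s^2/2$. The derivative in $d$ is $\sqrt{2/\pi}\,se^{\xi s+\sigma^2s^2/2}$. In a linear relation the $j$th generating function is thus multiplied by a quadratic polynomial $q_j$. Since the $\sigma_j^0$ are distinct, each coefficient is a polynomial, or a polynomial minus a single term $2q_j(s)\varrho(d_js)$. A divergent series is not the expansion of a rational function, so the expansion is nonzero if $q_j\ne0$. Hence every $q_j$ vanishes. The remaining terms have distinct exponential factors and vanish too.
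\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sn}]
We compare prior masses at the parametric scale, in the manner of \citet{rm} and \citet{asc}. Step 2 replaces their identifiability assumptions. Put $D=4k-1$ and $z_n=n^{-D/2}L^{-(a_\alpha+k-1)}$.

\emph{Step 1: $z_n/Z_n$ is bounded in probability.} Let $q_j=\pi_j$ for $j<k$ and $q_k=1-\sum_{j<k}\pi_j$. Consider the event that $\alpha L\in[1,2]$, that $1-V_k\le1/n$, and that $(q_j,\theta_j)$ is within $n^{-1/2}$ of $(p_j,\theta_j^0)$ for $j\le k$. The first $k-1$ sticks have densities of order $\alpha$, and $\Pi(1-V_k\le1/n\mid\alpha)=n^{-\alpha}\ge e^{-2}$. So the event has prior probability at least $cz_n$.

On this event $f_P\ge(1-1/n)\tilde f$, where $\tilde f=\sum_{j\le k}q_jf_{SN}(\cdot\,;\theta_j)$. Near the truth, the first two parameter derivatives of $\log\tilde f(y)$ are bounded by a polynomial in $|y|$. Hence $\log(f_0/\tilde f)$ has mean and second moment $O(1/n)$ under $f_0$. The log likelihood ratio, averaged over the prior restricted to the event, therefore has bounded mean and variance. Jensen's inequality completes the step. By (F1), events of prior probability $o(z_n)$ are negligible.

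\emph{Step 2: boundedly many atoms carry almost all the mass.} Let $r=2k$, let $\psi_P$ be the characteristic function of $f_P$, and put $\boldsymbol\psi_P=(\psi_P(l/L))_{l=1}^r\in\R^{2r}$. By (F1), using Hoeffding's inequality for the last assertion, whp
\begin{gather*}
\alpha\le L^2,\qquad\sum_{h>L^3}\pi_h\le1/L,\qquad\min_{h\le L^3}\omega_h\ge1/L,\\
d_K(f_P,f_0)\le L/\sqrt n,\qquad|\boldsymbol\psi_P-\boldsymbol\psi_{P^0}|\le L/\sqrt n .
\end{gather*}
Call an atom $h\le L^3$ \emph{heavy} if $\pi_h\ge L^{-4}$ and $1/L\le\omega_h\le L$. Kernels with $\omega_h>L$ give mass $o(1)$ to $[-\sqrt L,\sqrt L]$. So on the event above the heavy atoms have total weight $1-o(1)$.

Let $J=4r^2+1$. Under the prior, condition on all weights, scales and shapes. If there are at least $J$ heavy atoms, condition also on all locations except those of the first $J$ heavy atoms. Then $\boldsymbol\psi_P$ is a constant plus $J$ independent vectors $X_h=(a_{hl}e^{il\xi_h/L})_{l\le r}$. A skew-normal characteristic function with $\xi=0$ has real part $e^{-\omega^2t^2/2}$, so $|a_{hl}|\ge cL^{-4}$.

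For $u\in\R^{2r}$ we have $\langle u,X_h\rangle=T(\xi_h/L)$, where $T$ is a real trigonometric polynomial of degree at most $r$, without constant term, and $\|T\|_\infty\ge cL^{-4}|u|$. At each point one of $T',\dots,T^{(2r)}$ has modulus at least $c\|T\|_\infty$. A period splits into boundedly many intervals on each of which $T'$ is monotone and one fixed derivative has this property. Van der Corput's lemma \citep[Chapter VIII]{st} then gives $|\int_Ie^{iT}|\le C\|T\|_\infty^{-1/(2r)}$ for every interval $I\subset[0,2\pi]$. The density of $\xi_h/L$ modulo $2\pi$ has supremum and total variation $O(L^2)$. Integrating by parts,
\[
|Ee^{i\langle u,X_h\rangle}|\le\min\{1,L^C|u|^{-1/(2r)}\}.
\]
Since $J/(2r)>2r$, Fourier inversion shows that $\boldsymbol\psi_P$ has conditional density at most $L^C$. So the prior probability of having at least $J$ heavy atoms and $|\boldsymbol\psi_P-\boldsymbol\psi_{P^0}|\le L/\sqrt n$ is at most $L^Cn^{-2k}=o(z_n)$. Whp there are fewer than $J$ heavy atoms.

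\emph{Step 3: localization.} Take any sequence of mixing measures in which at most $J$ atoms carry mass $1-o(1)$ and $d_K(f_P,f_0)\to0$. Along a subsequence their weights converge. An atom with positive limiting weight cannot escape to infinity or collapse to a point mass, because $f_0$ is a probability density. Along a further subsequence it therefore converges in $\R\times(0,\infty)\times[-\infty,\infty]$. By Lemma \ref{le:indep}(a) the limit measure is $P^0$.

Put $c_0=\min_jp_j/(2J)$. It follows that, for any disjoint balls $U_j$ around the $\theta_j^0$ and any $\eta>0$, whp $|P(U_j)-p_j|<\eta$ and each $U_j$ contains an atom of weight at least $c_0$. For $\eta\ge0$, let $E_\eta$ be the event that there is a choice of such atoms, one in each $U_j$, with total weight less than $1-\eta$. Thus $E_0$ holds whp.

\emph{Step 4: prior mass.} By Lemma \ref{le:indep}(b) there is a bounded $\mathbf t:\R\to\R^{4k+1}$ with the following property. Writing now $\m(\theta)=\int\mathbf t\,f_{SN}(\cdot\,;\theta)$, the vectors $\m(\theta_j^0)$, their parameter derivatives and $\m(\bar\theta)$ form a basis. Take the $U_j$, and a ball $A$ around $\bar\theta$, small enough. Then, uniformly over $\bar\m$ in the closed convex hull of $\m(A)$, the map
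\begin{equation}\label{eq:lip}
(q_1,\dots,q_k,\theta_1,\dots,\theta_k,s)\mapsto\sum_jq_j\m(\theta_j)+s\bar\m
\end{equation}
has a Lipschitz inverse on $\{q_j\ge c_0,\ \theta_j\in U_j\}$. Indeed, its increment is a small perturbation of the basis matrix applied to $(\Delta q_j,q_j\Delta\theta_j,\Delta s)$.

Let $p=P_0(A)$ and $B_\epsilon=\{|\int\m\,d(P-P^0)|\le\epsilon\}$. We claim that for all $\epsilon>0$ and $\eta\in(0,1)$,
\begin{equation}\label{eq:ball}
\Pi(E_0\cap B_\epsilon\mid\alpha)\le C\alpha^{k-1}(1+\alpha)\epsilon^{D+\min(1,p\alpha)},\qquad\Pi(E_\eta\cap B_\epsilon\mid\alpha)\le C_\eta\alpha^k\epsilon^D .
\end{equation}
By the Palm formula for the Dirichlet process, ordered $k$-tuples of distinct atoms have intensity $\alpha^k\rho^{\alpha-1}\prod_jq_j^{-1}dq_jP_0(d\theta_j)$, where $\rho=1-\sum q_j$. The rest of $P$ is $\rho P'$ with an independent $P'\sim DP(\alpha P_0)$. So each probability in \eqref{eq:ball} is at most $C\alpha^{k-1}$ times the expected Lebesgue measure of the admissible $(q_1,\dots,q_{k-1},\theta_1,\dots,\theta_k)$, where $\rho\sim\text{Be}(\alpha,1)$.

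Put $s=\rho P'(A)$ and $s'=\rho-s$. Condition on $s'$ and on the normalized restrictions of $P'$ to $A$ and to its complement. By \eqref{eq:lip}, the admissible $(q,\theta,s)$ form a set of diameter $O(\epsilon)$. This gives the factor $\epsilon^D$ and confines $s$ to an interval of length $O(\epsilon)$. Conditionally $s/(1-s')\sim\text{Be}(p\alpha,1)$, and admissibility requires $1-s'\ge c_0$. So that interval has probability at most $C(1+\alpha)\epsilon^{\min(1,p\alpha)}$, which gives the first bound. For the second, use instead $\Pr(\rho>\eta)\le\alpha\log(1/\eta)$.

\emph{Step 5: conclusion.} In (F1) let $E$ be the event that $n^{-1}\sum_i\mathbf t(y_i)$ is within $M/\sqrt n$ of its mean under $f_0$. Its probability is close to one when $M$ is large. If $P\notin B_{2^l/\sqrt n}$ and $2^l\ge2M$, Hoeffding's inequality gives $E$ probability at most $Ce^{-c4^l}$ under $f_P$. Sum \eqref{eq:ball} over these dyadic shells and integrate over the gamma prior of $\alpha$. For $t>0$ we obtain
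\begin{align*}
E_{f_0}\{1_EZ_n\Pi(E_0,\ \alpha L>t\mid y)\}&\le C_Mz_n\Big\{\int_t^\infty u^{a_\alpha+k-2}e^{-pu/2}du+o(1)\Big\},\\
E_{f_0}\{1_EZ_n\Pi(E_\eta,\ \alpha L\le t\mid y)\}&\le C_{M,\eta,t}\,z_n/L .
\end{align*}
By Steps 1 and 3, the first line shows that whp $\alpha L\le t_n$ whenever $t_n\to\infty$. By (F3), if $K_n>M_n$ then $\alpha L>M_n/2$ with conditional probability tending to one. This proves (i).

The two lines together show that $E_\eta$ is negligible for each $\eta>0$. With Step 3, whp there are atoms in the $U_j$ whose weights are within $k\eta$ of the $p_j$ and add up to at least $1-\eta$. The Dvoretzky--Kiefer--Wolfowitz inequality, applied to the allocations, shows that the event that some atom's share of the sample differs from its weight by more than $\eta$ has prior probability at most $2e^{-cn}$. It is therefore negligible. Since $\eta$ and the radii of the $U_j$ are arbitrarily small, (ii) follows.
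\end{proof}

\end{document}
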